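\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1.35in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Radon Representation Theorem\\
for ReLU Networks on Bounded Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{dem} introduced a local Radon-based semi-norm, the $\Rad,\U$-norm.
Their main theorem represents a function of finite $\Rad,\U$-norm, on the
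bounded open set $\U$, as an infinite-width two-layer ReLU network plus an
affine function. We give a short proof of this theorem. A single choice of
test function shows that the function and the network have the same Hessian,
so that their difference is locally affine. The argument also identifies a
hypothesis missing from the original statement: the theorem holds for $\U$ if
and only if no hyperplane disjoint from $\U$ has points of $\U$ on both sides.
In particular, it holds for all connected sets. We then derive the
accompanying sparse approximation and Fourier bounds.
\end{abstract}

\section{Introduction}

An infinite-width two-layer ReLU network is a function of the form
$\int(\ip{\omega}{x}-b)_+\,d\alpha(\omega,b)$, where $\alpha$ is a finite
signed measure. Once a target function is written in this way, finite networks
that approximate it can be obtained by sampling from $\alpha$. This is the
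route taken by \citet{barron}, \citet{breiman} and \citet{kb}, who construct
their integral representations from the Fourier transform of the target.

The functions that have such a representation on the whole space were
characterized by \citet{savarese} for $d=1$ and by \citet{ongie} for general
$d$. The latter extract a candidate measure $\alpha$ from $f$ through the
Radon transform, and check that $f$ and the resulting network have the same
Laplacian. The difference is then harmonic and Lipschitz on $\R^d$, hence
affine.

The last step is unavailable on a bounded set, which carries many harmonic
functions. To prove their local representation theorem,
\citet[Theorem~1]{dem} therefore reconstruct $f$ itself. They integrate the
Radon transform of a test function twice in the bias variable, correcting each
antiderivative with a cutoff. They then disintegrate $\alpha$ over the sphere,
perform a sequence of Lebesgue--Stieltjes integrations by parts, and verify
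that all the remainder terms are affine.

\textbf{Contributions}. We compare Hessians instead of Laplacians. A function
with zero Hessian is affine on any connected open set, so no reconstruction is
needed.
\begin{itemize}[leftmargin=5.5mm]
\item We prove the representation theorem (Theorem~\ref{thm:rep}) by testing
$\alpha$ against $\omega_j\omega_k\Rad\phi$. The proof uses Fourier inversion,
Fubini's theorem and integration by parts on a half-space. It needs no
regularity of $f$ or of $\partial\U$.
\item The original theorem is stated for all bounded open sets, and it fails
for some disconnected ones. We show that our proof covers exactly the sets for
which it is true (Proposition~\ref{prop:sharp}). On every other bounded open
set we obtain it one connected component at a time.
\item As applications, we give short derivations of the approximation error
$R\|f\|_{\Rad,\U}/\sqrt n$ and of the comparison with the Fourier quantity
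$C_f$. For the former we refit the affine term. Keeping that term fixed, as
\citet{dem} do, costs us a factor $7/2$ (see Remark~\ref{rem:constant}).
\end{itemize}

\textbf{Additional related work}. It is well known that the Hessian of a ReLU
unit is a rank-one matrix times the surface measure of a hyperplane. See
\citet{woj} and \citet{rw} for recent uses of the measure-valued Hessian of a
network. Our addition is that this formula has an exact counterpart for the
operator that defines the $\Rad,\U$-norm. The trace of this pair of identities
is the Laplacian argument of \citet{ongie}, which is the closest antecedent of
ours. The theory on $\R^d$ is developed further by \citet{pn} and
\citet{unser}. On bounded domains, \citet{sx} work with the infimum of the
global semi-norm over all extensions of $f$, so their hypothesis already
supplies a global representation. We know of no proof of the local theorem
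other than the original one.

\section{Framework}

\subsection{Notation}

We write $\mathcal{B}_R$ for the open ball of radius $R$ centered at the
origin of $\R^d$, $d\ge1$. The sphere $\Sph$ carries its surface measure
(counting measure if $d=1$). A function or measure on $\Sph\times\R$ is
\emph{even} if it is invariant under $(\omega,b)\mapsto(-\omega,-b)$. Our
Fourier convention is
$\hat\phi(\xi)=(2\pi)^{-d/2}\int\phi(x)e^{-i\ip{\xi}{x}}\,dx$, and
$(-\Delta)^{s/2}$ is the Fourier multiplier $\|\xi\|^s$. Open sets are assumed
to be nonempty.

\subsection{The Radon transform}

The Radon transform and its dual are
\[
\Rad\phi(\omega,b)=\int_{\ip{\omega}{x}=b}\phi(x)\,dx,
\qquad
\Rad^*\psi(x)=\int_{\Sph}\psi(\omega,\ip{\omega}{x})\,d\omega .
\]
If $\phi\in C_c^\infty(\R^d)$, then $\Rad\phi$ is smooth and even, and
Fubini's theorem gives the Fourier slice formula
\begin{equation}\label{eq:slice}
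\hat\phi(t\omega)=(2\pi)^{-d/2}\int_\R\Rad\phi(\omega,b)\,e^{-itb}\,db .
\end{equation}
For an even Schwartz function $\psi$ on $\Sph\times\R$, we abbreviate
\[
T\psi=-c_d(-\Delta)^{(d+1)/2}\Rad^*\psi,
\qquad c_d=\frac{1}{2(2\pi)^{d-1}} .
\]
In Fourier variables this definition reads
\begin{equation}\label{eq:T}
\widehat{T\psi}(t\omega)
=-t^2\,(2\pi)^{-d/2}\int_\R\psi(\omega,b)\,e^{-itb}\,db .
\end{equation}
This is the classical polar-coordinates computation behind Radon inversion
\citep{helgason}. We include it in Appendix~\ref{app:rep}.

\subsection{The $\Rad,\U$-norm}

For a bounded open set $\U\subseteq\R^d$, the hyperplanes that meet $\U$ are
parametrized by the bounded open set
\[
\tilde\U=\{(\omega,\ip{\omega}{x}) : \omega\in\Sph,\ x\in\U\}.
\]
Let $\mathcal{S}_e(\tilde\U)$ be the space of even Schwartz functions that
vanish, along with their derivatives, outside $\tilde\U$. It lies in
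$C_0(\tilde\U)$ and contains every even function in $C_c^\infty(\tilde\U)$.
For $f:\R^d\to\R$, \citet{dem} define
\begin{equation}\label{eq:norm}
\|f\|_{\Rad,\U}
=\sup\{\ip{f}{T\psi} : \psi\in\mathcal{S}_e(\tilde\U),\ \|\psi\|_\infty\le1\}.
\end{equation}
Here $\ip{f}{h}=\int_{\R^d}fh\,dx$, and finiteness of \eqref{eq:norm}
presupposes that these integrals exist.\footnote{The convention is immaterial
for Theorem~\ref{thm:rep}. For locally integrable $f$, its proof applies to
any linear interpretation of $\ip{f}{T\psi}$ that agrees with the integral
when $T\psi\in C_c^\infty(\R^d)$.}

\section{Representation on bounded open sets via the Hessian}\label{sec:rep}

As in \citet{ongie} and \citet{dem}, the weights of the network come from the
Riesz representation theorem.

\begin{proposition}\label{prop:alpha}
If $\|f\|_{\Rad,\U}<\infty$, there is a unique even finite signed Radon
measure $\alpha$ on $\tilde\U$ with
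\begin{equation}\label{eq:alpha}
\ip{f}{T\psi}=\int_{\tilde\U}\psi\,d\alpha
\qquad\text{for all }\psi\in\mathcal{S}_e(\tilde\U).
\end{equation}
It satisfies $\|\alpha\|_{\mathrm{TV}}=\|f\|_{\Rad,\U}$.
\end{proposition}

Since $\tilde\U$ is bounded, this measure defines a Lipschitz function on
$\R^d$,
\[
g(x)=\int_{\tilde\U}(\ip{\omega}{x}-b)_+\,d\alpha(\omega,b).
\]
To compare $f$ with $g$, we use the following test functions in
\eqref{eq:alpha}.

\begin{lemma}\label{lem:key}
Let $\phi\in C_c^\infty(\R^d)$ and $1\le j,k\le d$, and put
$\psi(\omega,b)=\omega_j\omega_k\,\Rad\phi(\omega,b)$. Then
\[
T\psi=\partial_j\partial_k\phi
\qquad\text{and}\qquad
\psi(\omega,b)=\int_{\R^d}(\ip{\omega}{x}-b)_+\,
\partial_j\partial_k\phi(x)\,dx .
\]
\end{lemma}

Call $\U$ \emph{non-separable} if no hyperplane disjoint from $\U$ has points
of $\U$ on both sides. Equivalently, each projection
$\{\ip{\omega}{x}:x\in\U\}$ is an interval. Every connected set is
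non-separable. We can now state the main theorem.

\begin{theorem}\label{thm:rep}
Let $\U\subseteq\R^d$ be bounded and open, let $f:\R^d\to\R$ satisfy
$\|f\|_{\Rad,\U}<\infty$, and let $\alpha$ be as in
Proposition~\ref{prop:alpha}.
\begin{enumerate}[label=(\roman*)]
\item For each connected component of $\U$ there are unique $v\in\R^d$ and
$c\in\R$ such that, almost everywhere on that component,
\begin{equation}\label{eq:rep}
f(x)=\int_{\tilde\U}(\ip{\omega}{x}-b)_+\,d\alpha(\omega,b)+\ip{v}{x}+c .
\end{equation}
\item If $\U$ is non-separable, there is a unique pair $(v,c)$ for which
\eqref{eq:rep} holds almost everywhere on $\U$. It then holds almost
everywhere on the convex hull of $\U$.
\end{enumerate}
For continuous $f$, ``almost everywhere'' can be replaced by ``everywhere''.
\end{theorem}

Integrating \eqref{eq:rep} against a Schwartz function on $\U$ gives the weak
form in which \citet{dem} also state the result. The proof (in
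Appendix~\ref{app:rep}) consists of the chain
\begin{equation}\label{eq:chain}
\int f\,\partial_j\partial_k\phi\,dx
=\ip{f}{T\psi}
=\int_{\tilde\U}\psi\,d\alpha
=\int g\,\partial_j\partial_k\phi\,dx ,
\end{equation}
which says that $f-g$ has zero Hessian.

The original statement asserts that one pair $(v,c)$ works on any bounded open
set. The next result shows that the hypothesis in (ii) cannot be weakened.

\begin{proposition}\label{prop:sharp}
Suppose that the hyperplane $\ip{\omega_0}{x}=b_0$ is disjoint from the
bounded open set $\U$ and has points of $\U$ on both sides. Then
$f(x)=(\ip{\omega_0}{x}-b_0)_+$ has $\|f\|_{\Rad,\U}=0$, and no pair $(v,c)$
makes \eqref{eq:rep} hold almost everywhere on $\U$.
\end{proposition}

The simplest instance is $f(x)=x_+$ on $(-2,-1)\cup(1,2)$. The original proof
uses non-separability implicitly, when it takes the antiderivative in $b$ of a
mean-zero function supported in $\tilde\U$ to be supported there as well
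\citep[Lemma~3]{dem}.

\section{Sparse approximation from the representation}\label{sec:sparse}

We now pass to finite width by sampling from $\alpha$.

\begin{theorem}\label{thm:sparse}
Let $\U\subseteq\mathcal{B}_R$ be open and non-separable, let
$\|f\|_{\Rad,\U}<\infty$, and let $n\ge1$. There are
$(\omega_i,b_i)\in\tilde\U$, signs $a_i\in\{\pm1\}$ and an affine function $A$
such that
\begin{equation}\label{eq:sparse}
\bigg|f(x)-\frac{\|f\|_{\Rad,\U}}{n}\sum_{i=1}^n
a_i(\ip{\omega_i}{x}-b_i)_+-A(x)\bigg|
\le\frac{R\,\|f\|_{\Rad,\U}}{\sqrt n}
\end{equation}
for almost every $x\in\U$, and for every $x\in\U$ if $f$ is continuous. If $A$
is required to be the function $\ip{v}{x}+c$ of Theorem~\ref{thm:rep}, the
statement holds with the right-hand side multiplied by $7/2$.
\end{theorem}

The proof (in Appendix~\ref{app:sparse}) follows the Rademacher complexity
argument of \citet{dem}, with two changes. First, we sample the units $|t|/2$,
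which differ from $t_+$ by a linear term, as in \citet{savarese} and
\citet{ongie}. This offsets the factor $2$ lost in symmetrization. Second, we
center the error, which turns two one-sided bounds into a two-sided bound at
no cost.

\begin{remark}\label{rem:constant}
Theorem~2 of \citet{dem} states \eqref{eq:sparse} with constant $1$ and with
$A(x)=\ip{v}{x}+c$ simultaneously. We neither prove nor refute that version.
Its proof bounds the expected uniform error of an i.i.d.\ sample by the
right-hand side of \eqref{eq:sparse}, and this bound can fail. Take $d=R=1$,
$\U=(-1,1)$, $n=2$ and $f(x)=(|x+\beta|-|x+\beta'|)/4$ with
$0<\beta<\beta'<1$, so that $\|f\|_{\Rad,\U}=1$. At $x=1$, a sampled signed
unit takes the values $1+\beta$, $-1-\beta'$ and $0$ with probabilities
$\frac14$, $\frac14$ and $\frac12$. As $\beta\to1$, the expected error at this
point tends to $3/4>1/\sqrt2$.
\end{remark}

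\subsection{Comparison with the Fourier bounds}

Formula \eqref{eq:T} also yields Theorem~3 of \citet{dem}, which relates
\eqref{eq:sparse} to the bound of \citet{breiman}. Even and odd dimensions
need no separate treatment.

\begin{theorem}\label{thm:fourier}
Let $f(x)=(2\pi)^{-d/2}\int e^{i\ip{\xi}{x}}\,d\hat f(\xi)$ be real-valued,
where $\hat f$ is a finite complex measure, and let
$C_f=(2\pi)^{-d/2}\int\|\xi\|^2\,d|\hat f|(\xi)$. Then
$\|f\|_{\Rad,\mathcal{B}_R}\le2RC_f$.
\end{theorem}

\section{Conclusion}

The measure attached to a function of finite $\Rad,\U$-norm determines the
full Hessian of that function on $\U$, and the representation theorem follows
at once. The geometry of $\U$ matters only in deciding whether the affine
terms on different components must agree. We leave open the best constant in
\eqref{eq:sparse} when the affine term is held fixed.

\appendix

\section{Proofs of Section~\ref{sec:rep}}\label{app:rep}

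\subsection{Preliminaries}

\begin{proof}[Proof of \eqref{eq:T}]
Since $\psi$ is even, the formula
$m(t\omega)=(2\pi)^{-d/2}\int\psi(\omega,b)e^{-itb}\,db$ defines a function
$m$ on $\R^d\setminus\{0\}$. It is bounded and rapidly decreasing. By Fourier
inversion in $b$, followed by polar coordinates,
\[
\Rad^*\psi(x)
=(2\pi)^{d/2-1}\int_{\Sph}\int_\R m(t\omega)e^{it\ip{\omega}{x}}\,dt\,d\omega
=\frac{1}{(2\pi)^{d/2}}\int_{\R^d}
\frac{m(\xi)}{c_d\|\xi\|^{d-1}}\,e^{i\ip{\xi}{x}}\,d\xi .
\]
Thus the Fourier transform of $\Rad^*\psi$ is the integrable function
$c_d^{-1}\|\xi\|^{1-d}m(\xi)$. Multiplying by $-c_d\|\xi\|^{d+1}$ gives
$\widehat{T\psi}(\xi)=-\|\xi\|^2m(\xi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alpha}]
The functional $\psi\mapsto\ip{f}{T\psi}$ has norm $\|f\|_{\Rad,\U}$ on
$\mathcal{S}_e(\tilde\U)$, which is uniformly dense among the even functions
in $C_0(\tilde\U)$. Extend it to these by continuity, and by zero on odd
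functions. Its norm is unchanged, so the Riesz representation theorem provides
$\alpha$. Uniqueness follows from the same density, since an even measure is
determined by its action on even functions.
\end{proof}

\subsection{Proof of the representation theorem}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The function $\psi$ is smooth, even and compactly supported. By \eqref{eq:T}
and \eqref{eq:slice},
\[
\widehat{T\psi}(t\omega)=-t^2\omega_j\omega_k\,\hat\phi(t\omega)
=\widehat{\partial_j\partial_k\phi}(t\omega),
\]
which is the first identity. For the second, integrate by parts and apply the
divergence theorem on the half-space $\ip{\omega}{x}>b$, whose outer normal is
$-\omega$:
\[
\int_{\R^d}(\ip{\omega}{x}-b)_+\,\partial_j\partial_k\phi\,dx
=-\omega_j\int_{\ip{\omega}{x}>b}\partial_k\phi\,dx
=\omega_j\omega_k\,\Rad\phi(\omega,b). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
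Let $\V$ be a component of $\U$ in case (i), and the convex hull of $\U$ in
case (ii). Then $\V$ is open and connected, and
$\tilde\V\subseteq\tilde\U$. In case (ii) the inclusion holds because the
projections of $\U$ are already intervals.

Take $\phi\in C_c^\infty(\V)$ and $\psi=\omega_j\omega_k\Rad\phi$. This
function vanishes outside the compact set
$\{(\omega,\ip{\omega}{x}):\omega\in\Sph,\ x\in\operatorname{supp}\phi\}
\subseteq\tilde\U$, so $\psi\in\mathcal{S}_e(\tilde\U)$. Hence
\eqref{eq:chain} holds. Its three equalities are, in order, the first identity
of Lemma~\ref{lem:key}, the definition \eqref{eq:alpha} of $\alpha$, and the
second identity of Lemma~\ref{lem:key} combined with Fubini's theorem.

In particular $f\,\partial_1^2\phi$ is integrable. Choosing $\phi=x_1^2/2$
near any given point shows that $f$ is locally integrable on $\V$. Thus
\eqref{eq:chain} states that
\[
\partial_j\partial_k(f-g)=0\quad\text{as distributions on }\V,
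\qquad 1\le j,k\le d .
\]
A distribution with zero gradient on a connected open set is constant.
Therefore $\nabla(f-g)$ is a constant vector $v$, and then
$f-g-\ip{v}{\cdot}$ equals a constant $c$ almost everywhere on $\V$. The pair
$(v,c)$ is unique because an affine function that vanishes almost everywhere
on an open set is zero. If $f$ is continuous, both sides of \eqref{eq:rep} are
continuous, so they agree on all of $\V$.
\end{proof}

\subsection{Necessity of non-separability}

The following facts are due to \citet[Definition~1 and Example~1]{ongie}. They
play no role in Theorem~\ref{thm:rep}, and we prove them for completeness.

\begin{lemma}\label{lem:unit}
If $\psi$ is an even Schwartz function, then
$\int(1+\|x\|)\,|T\psi(x)|\,dx<\infty$, and
$\int(\ip{\omega}{x}-b)_+\,T\psi(x)\,dx=\psi(\omega,b)$ for all
$(\omega,b)\in\Sph\times\R$.
\end{lemma}

\begin{proof}
By \eqref{eq:T}, the function $H=\widehat{T\psi}$ is smooth away from the
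origin, with
$|\partial^\gamma H(\xi)|\le C_{\gamma,N}\|\xi\|^{2-|\gamma|}(1+\|\xi\|)^{-N}$
for all $\gamma$ and $N$. A smooth dyadic partition of unity gives
$H=H_0+\sum_{l\ge1}H_l$, where $H_0$ is Schwartz and the functions
$4^lH_l(2^{-l}\,\cdot)$ are supported in a fixed annulus, with each derivative
bounded uniformly in $l$. The inverse Fourier transform of $H_l$ is therefore
bounded by $C\,4^{-l}2^{-ld}(1+2^{-l}\|x\|)^{-d-2}$. The integral of this
bound against $1+\|x\|$ is $O(2^{-l})$, and summing over $l$ proves the first
claim.

Comparing one-dimensional Fourier transforms by means of \eqref{eq:T}, we see
that the pushforward of $T\psi(x)\,dx$ under $x\mapsto\ip{\omega}{x}$ is
$\partial_s^2\psi(\omega,s)\,ds$. The second claim follows from
$\int(s-b)_+\,\partial_s^2\psi(\omega,s)\,ds=\psi(\omega,b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We may take $\|\omega_0\|=1$. Since $(\omega_0,b_0)\notin\tilde\U$,
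Lemma~\ref{lem:unit} gives $\ip{f}{T\psi}=\psi(\omega_0,b_0)=0$ for every
$\psi\in\mathcal{S}_e(\tilde\U)$. Hence $\|f\|_{\Rad,\U}=0$ and $\alpha=0$, so
\eqref{eq:rep} would make $f$ agree with one affine function on $\U$. This is
impossible, because $f$ vanishes on one open subset of $\U$ and is positive on
another.
\end{proof}

\section{Proofs of Section~\ref{sec:sparse}}\label{app:sparse}

We use the symmetrization and contraction inequalities
\citep[Lemmas~26.2 and~26.9]{ssbd}. Let $\sigma_1,\dots,\sigma_n$ be
independent uniform signs. If $\theta_1,\dots,\theta_n$ are i.i.d.\ and
independent of the signs, and $F(\theta,x)$ is bounded, measurable in $\theta$
and continuous in $x$ on a compact subset of $\R^d$, then
\begin{equation}\label{eq:sym}
\E\sup_x\sum_{i=1}^n\big(F(\theta_i,x)-\E F(\theta_i,x)\big)
\le2\,\E\sup_x\sum_{i=1}^n\sigma_iF(\theta_i,x).
\end{equation}
If $K\subseteq\R^n$ is bounded and $h_1,\dots,h_n:\R\to\R$ are $1$-Lipschitz,
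then
\begin{equation}\label{eq:con}
\E\sup_{t\in K}\sum_{i=1}^n\sigma_ih_i(t_i)
\le\E\sup_{t\in K}\sum_{i=1}^n\sigma_it_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
If $\|f\|_{\Rad,\U}=0$, the claim is Theorem~\ref{thm:rep}. Otherwise rescale
$f$ so that $\|f\|_{\Rad,\U}=1$. Draw $(\omega_i,b_i)$ independently from the
probability measure $|\alpha|$, and set
\[
a_i=\frac{d\alpha}{d|\alpha|}(\omega_i,b_i)\in\{\pm1\},
\qquad \ell_i(x)=\ip{\omega_i}{x}-b_i .
\]
Since $\alpha$ is even, $\E[a_i\ell_i(x)]=0$ for all $x$. The identity
$t_+=(|t|+t)/2$ then gives $g=\frac12\E[a_i|\ell_i|]$ and
\begin{equation}\label{eq:split}
\frac1n\sum_{i=1}^na_i(\ell_i)_+-g=D+L,
\qquad
D=\frac1{2n}\sum_{i=1}^na_i|\ell_i|-g,
\quad
L=\frac1{2n}\sum_{i=1}^na_i\ell_i .
\end{equation}
All suprema and infima below are over $\|x\|\le R$. For either choice of sign,
apply \eqref{eq:sym}, and then apply \eqref{eq:con} conditionally on the
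sample with $h_i(t)=\pm a_i|t-b_i|$:
\[
\E\sup(\pm D)
\le\frac1n\,\E\sup_x\sum_{i=1}^n\sigma_i\ip{\omega_i}{x}
=\frac Rn\,\E\bigg\|\sum_{i=1}^n\sigma_i\omega_i\bigg\|
\le\frac R{\sqrt n}.
\]
Hence $\E[\sup D-\inf D]\le2R/\sqrt n$. Fix a sample with
$\sup D-\inf D\le2R/\sqrt n$, and put $\kappa=(\sup D+\inf D)/2$, so that
$|D-\kappa|\le R/\sqrt n$ on the ball. By Theorem~\ref{thm:rep} and
\eqref{eq:split}, this is \eqref{eq:sparse} with
$A(x)=\ip{v}{x}+c-L(x)-\kappa$.

With $A(x)=\ip{v}{x}+c$, the error is instead at most
\[
\sup|D+L|\le(\sup D-\inf D)+|D(0)+L(0)|+R\,\|\nabla L\| .
\]
By \eqref{eq:split}, $D(0)+L(0)$ is the centered average of the i.i.d.\
variables $a_i(-b_i)_+\in[-R,R]$. Likewise, $\nabla L$ is the average of the
centered i.i.d.\ vectors $a_i\omega_i/2$. Bounding first moments by second
moments, we obtain $\E\sup|D+L|\le(2+1+\frac12)R/\sqrt n$, and some sample
does at least as well.
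\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
Let $\psi\in\mathcal{S}_e(\Sph\times(-R,R))$ with $\|\psi\|_\infty\le1$. By
\eqref{eq:T}, $|\widehat{T\psi}(\xi)|\le2R\,(2\pi)^{-d/2}\|\xi\|^2$. Since
$T\psi$ is integrable by Lemma~\ref{lem:unit}, Fubini's theorem gives
\[
|\ip{f}{T\psi}|
=\bigg|\int_{\R^d}\widehat{T\psi}(-\xi)\,d\hat f(\xi)\bigg|
\le2RC_f. \qedhere
\]
\end{proof}

\end{document}
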